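\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BM}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ep}{\epsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\title{Generalization Error of GAN with a Trained Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
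Yang and E showed that a generative adversarial network (GAN) can avoid the curse of dimensionality when a density takes the place of its generator, and left open the nonconvex problem of training an actual generator.
We solve this problem for deep residual generators with a quadratic penalty on the residuals, trained against one discriminator that sees only the output.
Every first-order equilibrium is nearly globally optimal, and simultaneous stochastic gradient descent-ascent succeeds from every initialization.
If the log-density of the target relative to a Gaussian has RKHS norm at most $B$, a generator with noise inputs attains KL error $B/\sqrt n+\ep$, and the rate $B/\sqrt n$ is minimax optimal.
For each $B$, the depth, the width and the number of steps are polynomial in $1/\ep$ and do not depend on the dimension. No approximation hypothesis is needed.
Without noise inputs, the same algorithm learns every smooth positive density on the torus, together with its optimal transport map.
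In the infinite-size limit we remove the penalty and prove that early stopping generalizes, while longer training memorizes.
\end{abstract}
\textbf{Keywords:} generative adversarial network, global convergence, generalization error, curse of dimensionality, optimal control.

\section{Introduction}

A generative model receives $n$ independent samples from an unknown distribution $P_*$ on $\R^d$ and has to return a sampler whose law is close to $P_*$.
A GAN \cite{goodfellow} does so by training a generator and a discriminator against each other with stochastic gradient steps.
Training sees only the empirical distribution $P_*^{(n)}$, whose Wasserstein distance from $P_*$ is typically $n^{-1/d}$.
A theory of GAN has to explain why the trained generator can be much closer.

Yang and E \cite{yangE} gave an explanation for a model in which the generator is removed and the density is trained directly.
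A kernel discriminator hardly distinguishes $P_*$ from $P_*^{(n)}$, and this leads to rates with dimension-independent exponents.
The first open direction they list is to put the generator back. There are three obstacles.
\begin{enumerate}
\item Nonconvexity:

The loss is convex in the density but not in the generator, so training might stop at a bad equilibrium, for instance one that misses a mode.

\item Weakness of the loss:

A discriminator that cannot separate $P_*$ from $P_*^{(n)}$ cannot certify a small Wasserstein or KL error.
Even a global minimizer may be far from the target \cite{arora,chen}.

\item Size of the generator:

Width is the usual remedy for nonconvexity. A guarantee that needs width $\ep^{-d}$, or that holds up to an uncontrolled approximation error, only moves the curse of dimensionality elsewhere.
\end{enumerate}

We overcome all three for a residual generator, trained on the WGAN loss plus the mean square of its residuals.
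Let $\gamma$ be the standard Gaussian and $P_*\propto e^{f_*}\gamma$, where $f_*$ has norm at most $B$ in the RKHS of the discriminator. The bound $B$ is arbitrary, so $P_*$ may be strongly multimodal.
Take $m$ random features in the discriminator, and $L$ layers of $m^2$ random features in the generator, with a noise input in each layer.
We prove that $T$ steps of projected stochastic gradient descent-ascent, from any initialization, produce a generator whose law $P_\theta$ satisfies
\begin{equation}
\label{eq:intro}
\E\,\KL(P_\theta\|P_*)\le \frac{B}{\sqrt n}+C_B\big(T^{-1/8}+L^{-1}+m^{-1/4}\big).
\end{equation}
The dimension does not appear. The first term is optimal up to an absolute constant, while $C_B$ is doubly exponential in $B$.

The main step is a statement about the landscape, which holds with or without noise.
For a fixed discriminator, the generator faces an optimal control problem.
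Moving one layer toward the optimal feedback reduces the error of that layer, but it also changes the inputs of all later layers, and the loss may increase.
We show that if the layer at relative depth $s$ is moved by an amount proportional to $e^{\kappa s}$, with $\kappa$ large, the first effect dominates.
Thus a descent direction exists wherever the loss is not nearly optimal, with a constant independent of the depth.
These weights occur only in the proof. The algorithm uses one learning rate for all layers.

Section \ref{sec:setting} describes the model.
Section \ref{sec:training} establishes global convergence.
Section \ref{sec:gen} derives (\ref{eq:intro}) and two further guarantees, one for noiseless generators and one for Gibbs measures with local interactions.
Section \ref{sec:early} treats early stopping and memorization without the penalty.
The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:discussion} discusses what remains open.

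\subsection{Related work}

\begin{itemize}
\item GAN generalization:

The statistical theory mostly studies global solutions of the min-max problem \cite{arora,bai,stephanovitch}.
Generalization along the training trajectory is studied in \cite{yangE}, and in \cite{bias} for the class of targets in (\ref{eq:intro}), in both cases without a generator.
The comparison of population and empirical training is extended to generators in \cite{yang}.

\item GAN training:

Learning guarantees are known for Gaussian targets \cite{feizi}, one-layer generators \cite{lei}, certain two-layer generators \cite{lidou}, and a hierarchical model trained layer by layer \cite{allenzhu}.
Infinitely wide two-layer generators have no spurious stationary points \cite{no}, which controls the loss but not the KL or Wasserstein error.
For Wasserstein gradient flows of Sobolev discrepancies on the torus, \cite{chizat} proves global convergence for the Coulomb kernel and local convergence for smoother kernels. Global convergence to the uniform target is proved in \cite{linrigollet}.
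We know of no earlier guarantee for gradient training of a finite GAN on a nonparametric class in which the sample size, the width and the number of steps are all free of the dimension.

\item Generators as controlled dynamics:

Noise inputs in every layer are used in \cite{karras}, and diffusions serve as generators in \cite{tzen,kidger}.
Our loss is the objective of Gushchin et al.\ \cite{gushchin} for Schr\"odinger bridges. They bound the error by global duality gaps, and do not prove that gradient methods make these gaps small.
The control identity in Lemma \ref{lem:dual} is classical \cite{follmer,boue}, and approximation of the optimal drift by networks is studied in \cite{tzen}.
The link between entropy-regularized GANs and maximum likelihood is known \cite{dai}.
Our statistical step follows the analysis of maximum entropy \cite{dudik} and semi-dual \cite{hutter} estimators.

\item Nonconvex optimization:

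The closest relative of our landscape theorem is due to Bhandari and Russo \cite{bhandari}. They show by backward induction, under a coverage condition, that stationary points of a finite-horizon control problem are optimal if the policy class contains an optimal policy.
Theorem \ref{thm:landscape} is quantitative, uniform in the number of stages, stable under approximation, and needs no coverage condition.
Our analysis of descent-ascent follows \cite{davis,linjin}.
\end{itemize}

\section{Problem Setting}
\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.
Integrals against $P_*$, $P_*^{(n)}$ and $P_\theta$ are denoted by $\E_*$, $\E_n$ and $\E_\theta$.
The heat semigroup is $Q_\tau g(x)=\E_{Z\sim\gamma}\,g(x+\sqrt\tau Z)$.

\subsection{Distribution representation}

The generator is a residual network with $L$ layers. Put $h=1/L$ and
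\begin{equation}
\label{eq:generator}
X_{(l+1)h}=X_{lh}+h\,u(\theta_l,X_{lh})+\sigma\sqrt h\,Z_l,\qquad l=0,\dots,L-1.
\end{equation}
Here $\sigma\in[0,1]$, and the latent variable $z=(X_0,Z_0,\dots,Z_{L-1})$ has independent entries $X_0\sim P_0$ and $Z_l\sim\gamma$.
The output is $G_\theta(z)=X_1$, with law $P_\theta$.
Section \ref{sec:training} allows any $\sigma$ and $P_0$. The applications use two cases.
\begin{itemize}
\item The \emph{noisy generator}: $\sigma=1$ and $X_0=0$.
\item The \emph{noiseless generator}: $\sigma=0$ and $P_0$ is uniform on $[0,1)^d$. In this case $u$ and the discriminators are periodic, and outputs are read in $\T^d=\R^d/\mathbb Z^d$.
\end{itemize}

\subsection{Function representation}

The parameters of each layer range over a compact convex set $\Theta_0$ in a Euclidean space, and $\Theta=\Theta_0^L$. The residual block has the form
\begin{equation}
\label{eq:block}
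u(\vartheta,x)=\frac{p(\vartheta,x)}{q(\vartheta,x)},\qquad p\in\R^d\text{ and }q\in\R\text{ affine in }\vartheta,\qquad 1\le q\le K.
\end{equation}
The case $q\equiv1$ is an ordinary layer with frozen features and trained output weights. We call it a \emph{linear block}. A nonconstant $q$ is a trained normalization.
Even with linear blocks, $G_\theta$ is nonlinear in $\theta$.

The discriminators are $D_a(x)=a\cdot\psi(x)$, where $\psi$ is a fixed feature map and $a$ ranges over a compact convex set $\A$. We denote this family by $\D$.

Let $\rho_0$ be any distribution of $(w,b)\in\R^d\times\R$ with $|w|\le1$.
The RKHS $\HS$ consists of the functions
\[
f(x)=\E_{\rho_0}[a(w,b)\cos(w\cdot x+b)],\qquad \|f\|_\HS=\min\|a\|_{L^2(\rho_0)},
\]
where the minimum is over all representations. Its kernel is $k(x,x')=\E_{\rho_0}[\cos(w\cdot x+b)\cos(w\cdot x'+b)]$.

\subsection{Training loss}

For a data point $x$ and a latent variable $z$, let
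\[
\hat F(\theta,D;x,z)=D(x)-D(G_\theta(z))+\frac h2\sum_{l}|u(\theta_l,X_{lh})|^2 .
\]
Let $F(\theta,D)$ be its mean over $x\sim P_*^{(n)}$ and $z$. The game is $\min_{\theta\in\Theta}\max_{D\in\D}F(\theta,D)$.
The weight of the penalty is fixed, and it will turn out to cause no bias.

\subsection{Training rule}

Let $T$ be a perfect square and let $(\theta^0,a^0)\in\Theta\times\A$ be arbitrary.
At step $t$, draw fresh $x\sim P_*^{(n)}$ and $z$, compute the gradients of $\hat F(\theta^t,D_{a^t};x,z)$ by backpropagation, and update
\begin{equation}
\label{eq:sgda}
\theta_l^{t+1}=\Pi_{\Theta_0}\big(\theta_l^t-LT^{-3/4}\nabla_{\theta_l}\hat F\big),\qquad
a^{t+1}=\Pi_\A\big(a^t+T^{-1/4}\nabla_a\hat F\big),
\end{equation}
where $\Pi$ is the Euclidean projection.
The \emph{output} is $\theta^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

We give $\Theta$ the norm $\|\theta\|^2=h\sum_l|\theta_l|^2$, and write $\nabla_\theta$ for the gradient in this norm. The generator step is then $-T^{-3/4}\nabla_\theta\hat F$.

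\subsection{Test loss}

We measure the error by $\KL(P_\theta\|P_*)$ or $W_2(P_\theta,P_*)$. Both detect memorization. They are related to $F$ through the Hamilton--Jacobi equation
\begin{equation}
\label{eq:HJ}
\partial_sV+\frac{\sigma^2}2\Delta V+\frac12|\nabla V|^2=0,\qquad V(1,\cdot)=D.
\end{equation}
Call $D$ \emph{regular} if (\ref{eq:HJ}) has a smooth solution $V^D$ on $[0,1]\times\R^d$ that is bounded together with each of its derivatives.
Put $v^D=\nabla V^D$. Let $P_D$ be the law at time $1$ of $dX_s=v^D(s,X_s)ds+\sigma d\BM_s$, where $X_0\sim P_0$ and $\BM$ is a Brownian motion. Define the dual objective
\[
\LL^{(n)}(D)=\E_nD-\E\,V^D(0,X_0).
\]

For the noisy generator, every smooth $D$ that is bounded with bounded derivatives is regular, with $V^D(s,\cdot)=\log Q_{1-s}e^D$.
The process above is a Doob transform of Brownian motion, and $P_D=e^D\gamma/\int e^Dd\gamma$ \cite{follmer}.
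So $\LL^{(n)}$ is the log-likelihood relative to $\gamma$.
For the noiseless generator, $P_D$ is the image of $P_0$ under the time-one flow map $G_D$ of $v^D$.

Interpolate (\ref{eq:generator}) by $dX_s=U_s\,ds+\sigma d\BM_s$, where $U_s=u(\theta_l,X_{lh})$ for $s\in[lh,(l+1)h)$. Define
\[
\EE(\theta,D)=\frac12\,\E\int_0^1|U_s-v^D(s,X_s)|^2ds,\qquad
\Err(\theta)=\max_{D\in\D}F(\theta,D)-\sup_{D\in\D}\LL^{(n)}(D).
\]
We call $\Err$ the \emph{training error}.

\begin{lemma}[From training error to test error]
\label{lem:dual}
Suppose that $D$, $f_*$ and all members of $\D$ are regular.
\begin{enumerate}
\item $F(\theta,D)=\LL^{(n)}(D)+\EE(\theta,D)$. In particular $\Err\ge0$.
\item For the noisy generator, $\KL(P_\theta\|P_D)\le\EE(\theta,D)$.
For the noiseless generator, if $v^D$ is $\Lambda$-Lipschitz in $x$, then
$W_2^2(P_\theta,P_D)\le\|G_\theta-G_D\|_{L^2(P_0)}^2\le2e^{2\Lambda}\EE(\theta,D)$.
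\item If $P_*=P_{f_*}$, then for every $\bar f\in\D$,
\begin{equation}
\label{eq:oracle}
\EE(\theta,f_*)\le\Err(\theta)+\sup_{D\in\D}(\E_n-\E_*)(D-\bar f)+(\E_*-\E_\theta)(f_*-\bar f).
\end{equation}
\end{enumerate}
\end{lemma}

\section{Two Time Scale Training}
\label{sec:training}

In this section the data are arbitrary and every $D\in\D$ is regular. Besides $K$, we use three finite constants, uniform over $\vartheta\in\Theta_0$, $D=D_a\in\D$, $s$ and $x$:
\begin{itemize}
\item $\Lambda>0$ bounds the Lipschitz constants of $u(\vartheta,\cdot)$ and $v^D(s,\cdot)$.
\item $J\ge1$ bounds $|\vartheta|$, $|a|$, $|u|$, $|\psi|$, $|v^D|$, $\|\nabla v^D\|_F$, and the operator norms of the first and second derivatives of $u$ and $\psi$ in all their arguments.
\item $\alpha=\sup_{D,s}\min_{\vartheta}\sup_x|u(\vartheta,x)-v^D(s,x)|$ is the approximation error of one block.
\end{itemize}
Each application in Section \ref{sec:gen} comes with proved bounds on all three.

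\subsection{No spurious equilibria}

The first-order optimality of the two players is measured by
\[
\gap_G(\theta,D)=\max_{\theta'\in\Theta}\lb\nabla_\theta F(\theta,D),\theta-\theta'\rb,\qquad
\gap_D(\theta,D)=\max_{D'\in\D}F(\theta,D')-F(\theta,D).
\]
The second is also a first-order quantity, because $F$ is affine in $a$.

\begin{theorem}[Landscape]
\label{thm:landscape}
Let $L\ge36\Lambda K^2$ and $C_0=260K^4e^{18\Lambda K^2}$. For all $\theta\in\Theta$ and $D\in\D$,
\[
\Err(\theta)\le\gap_D(\theta,D)+C_0\Big(\gap_G(\theta,D)+\alpha^2+\frac{J^4}L\Big).
\]
\end{theorem}

For linear blocks, $C_0$ depends only on the Lipschitz constant $\Lambda$.
The blocks have to approximate only the optimal feedbacks $v^D$. They need not approximate any function built from the current generator, and this is what keeps the width small.

\subsection{Training error}

\begin{theorem}[Global convergence]
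\label{thm:sgda}
Let $L$ and $C_0$ be as in Theorem \ref{thm:landscape}, and put $J_1=9J^5e^{3\Lambda}$. For every initialization, the output $\theta$ of (\ref{eq:sgda}) satisfies
\[
\E\,\Err(\theta)\le C_0\Big(\frac{9J_1^{5/2}}{T^{1/8}}+\alpha^2+\frac{J^4}L\Big).
\]
\end{theorem}

\section{Generalization Error}
\label{sec:gen}

Throughout this section, $\theta$ is the output of (\ref{eq:sgda}) from an arbitrary initialization.

\subsection{A dimension-free guarantee}
\label{sec:free}

Fix $B\ge1$ and draw $(w_j,b_j)_{j\le m}$ independently from $\rho_0$. The discriminators are
\[
D_a(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\cos(w_j\cdot x+b_j),\qquad|a|\le B.
\]
To draw a feature of the generator, choose an integer $\nu\ge1$ with probability $2^{-\nu}$, then independent uniform indices $j_i\in\{1,\dots,m\}$ and phases $\xi_i\in[0,2\pi)$, and put
\begin{equation}
\label{eq:feature}
\phi(x)=\frac1{\nu^2}\prod_{i=1}^\nu\frac{1+\cos(w_{j_i}\cdot x+\xi_i)}2 .
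\end{equation}
Draw $M=m^2$ such features independently, and let $\Phi=M^{-1/2}(\phi_1,\dots,\phi_M)$. We use the noisy generator with blocks
\begin{equation}
\label{eq:attention}
u\big((A,c),x\big)=\frac{A\Phi(x)}{1+c\cdot\Phi(x)},\qquad A\in\R^{d\times M},\quad c\in[0,\infty)^M,\quad\|A\|_F,|c|\le R:=e^{34B}.
\end{equation}
This has the form of a linear attention layer \cite{katharopoulos}. The features do not depend on the data.

\begin{theorem}[Generalization error]
\label{thm:main}
There is a constant $C_B\le\exp(e^{O(B)})$, depending only on $B$, such that the following holds for all $d,\rho_0,n,m,L,T$, with
\[
\ep=C_B\big(T^{-1/8}+L^{-1}+m^{-1/4}\big).
\]
\begin{enumerate}
\item For every data set, $\E\,\KL(P_\theta\|P_{\hat D})\le\ep$, where $\hat D$ maximizes the likelihood over $\D$.
\item If $P_*\propto e^{f_*}\gamma$ with $\|f_*\|_\HS\le B$, then
\[
\E\,\KL(P_\theta\|P_*)\le\frac B{\sqrt n}+\ep,\qquad
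\E\,W_2^2(P_\theta,P_*)\le2e^{2B}\Big(\frac B{\sqrt n}+\ep\Big).
\]
\end{enumerate}
The expectations are over the features and the algorithm, and in part 2 also over the data.
\end{theorem}

Part 1 says that GAN training computes a sampler for the maximum likelihood estimator, although it never evaluates a density.
The projections in (\ref{eq:sgda}) amount to clipping and rescaling.
One step costs $O(dLm^2)$ operations in expectation, so for fixed $B$ the whole procedure costs $O(d\,\ep^{-17})$. We have not tried to reduce this exponent.
The statistical term cannot be improved without bringing in the dimension or the kernel.

\begin{proposition}[Optimality]
\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For all $B\ge1$ and $n\ge1$ there are $d$ and $\rho_0$ such that every estimator $\hat P$ satisfies
$\sup_{\|f_*\|_\HS\le B}\E\,\KL(\hat P\|P_*)\ge cB/\sqrt n$.
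\end{proposition}

\subsection{Noiseless generators}

Neither noise inputs nor normalized blocks are needed for global convergence.
Let $P_*$ have a smooth positive density on $\T^d$.
By the regularity theory for periodic optimal transport \cite{cordero}, the optimal map from $P_*$ to the uniform distribution is $\mathrm{id}-\nabla f_*$, where $f_*$ is smooth and periodic and $I-\nabla^2f_*$ is positive definite. Let $G_*$ be the inverse map.
For all large $B$ we then have, in the Sobolev norm of $\T^d$,
\begin{equation}
\label{eq:torus}
\|f_*\|_{H^{3d+3}}\le B,\qquad\nabla^2f_*\preceq(1-2/B)I.
\end{equation}

Let $\D$ consist of the trigonometric polynomials $D$ of degree at most $N\ge1$ in each variable with $\|D\|_{H^{3d+3}}\le B$ and $\nabla^2D\preceq(1-1/B)I$.
Let the blocks be the $\R^d$-valued trigonometric polynomials of the same degree with $H^{2d+2}$ norm at most $R$.
In both cases the parameters are the coefficients in an orthonormal basis for the Sobolev norm in question.
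These are linear blocks of width $M=(2N+1)^d$, and the projection onto $\A$ is a convex program.

\begin{theorem}[Generalization error, noiseless generator]
\label{thm:torus}
There are $R$ and $C$, depending only on $d$ and $B\ge1$, such that under (\ref{eq:torus}) the noiseless generator satisfies
\[
\E\,W_2^2(P_\theta,P_*)\le\E\|G_\theta-G_*\|_{L^2(P_0)}^2\le C\big(n^{-1/2}+T^{-1/8}+L^{-1}+M^{-1}\big).
\]
\end{theorem}

Here the constant depends on $d$, but none of the exponents does. The target need not be close to the initial distribution in any sense.

\subsection{Local interactions}

The targets of Theorem \ref{thm:main} satisfy $\KL(P_*\|\gamma)\le2B$. We next treat a family in which this divergence can be of order $d$.
Let $|w_j|\le1$ for $j\le m$, and suppose that each $w_j$ has a nonzero inner product with at most $m_0\ge1$ of these vectors, itself included. Put
\[
\D=\Big\{\sum_{j=1}^ma_j\cos(w_j\cdot x+b_j)\ :\ |a_j|\le\frac1{8m_0}\Big\}.
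\]
For example, cosine interactions on the vertices and edges of a graph of bounded degree give $m=O(d)$ and $m_0=O(1)$.

\begin{theorem}[Generalization error, local interactions]
\label{thm:local}
For every $\ep\in(0,1)$ there are linear blocks with Fourier features, a depth $L$ and a number of steps $T$, with width, $L$ and $T$ at most $(2m/\ep)^{O(\log 2m_0)}$, such that for every $P_*\propto e^{f_*}\gamma$ with $f_*\in\D$, the noisy generator satisfies
\[
\E\,\KL(P_\theta\|P_*)\le\frac m{8m_0\sqrt n}+\ep .
\]
\end{theorem}

\section{Early Stopping and Memorization}
\label{sec:early}

So far, the bound on the discriminator has prevented memorization. We now drop this bound and the penalty, and return to the loss of \cite{yangE},
\[
\frac12\iint k\,d(P_*^{(n)}-P)^2 .
\]
Let the noisy generator have infinite depth and width, so that $P$ is the law of $X_1$ for $dX_s=u(s,X_s)ds+d\BM_s$, $X_0=0$, with $u\in C_b([0,1]\times\R^d;\R^d)$.
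Write $k*\mu=\int k(\cdot,x)d\mu(x)$.
The gradient flow of the loss in the metric $\E\int_0^1|\delta u(s,X_s)|^2ds$ is
\begin{equation}
\label{eq:flow}
\partial_tu_t(s,x)=\nabla_x\E[D_t(X_1)\,|\,X_s=x],\qquad D_t=k*(P_*^{(n)}-P_t^{(n)}),\qquad u_0=0,
\end{equation}
where $X$ has drift $u_t$ and $P_t^{(n)}$ is the law of $X_1$. Let $P_t$ be the trajectory with $P_*$ in place of $P_*^{(n)}$.

\begin{theorem}[Early stopping and memorization]
\label{thm:early}
Equation (\ref{eq:flow}) has a unique solution in $C^1([0,\infty);C_b)$, and
\begin{equation}
\label{eq:explicit}
P_t^{(n)}\propto\exp\Big(\int_0^tD_\tau\,d\tau\Big)\gamma .
\end{equation}
If $P_*\propto e^{f_*}\gamma$ with $\|f_*\|_\HS\le B$, then
\[
\E\,W_2^2(P_t^{(n)},P_t)\le2e^{4B}\frac{t^2}n,\qquad
\E\,\KL(P_*\|P_t^{(n)})\le\frac{B^2}{2t}+\frac t{2n}.
\]
If under $\rho_0$ the frequency $w$ has a density bounded away from zero near the origin, and $b$ is independent and uniform on $[0,2\pi)$, then $P_t^{(n)}\to P_*^{(n)}$ weakly as $t\to\infty$.
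\end{theorem}

Stopping at $t=B\sqrt n$ gives KL error $B/\sqrt n$.
The generalization gap has the order $t/\sqrt n$ that \cite{yangE} predicted for models with a generator.
Formula (\ref{eq:explicit}) is analogous to the multiplicative form of natural policy gradient \cite{agarwal}. It shows that this GAN follows exactly the trajectory of the bias potential model \cite{bias}.

\section{Proofs}
\label{sec:proofs}

\subsection{The dual objective}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
If $dX_s=U_sds+\sigma d\BM_s$ with $U$ bounded and adapted, then It\^o's formula and (\ref{eq:HJ}) give
\begin{equation}
\label{eq:ito}
\E D(X_1)-\E V^D(0,X_0)=\frac12\,\E\int_0^1\big(|U_s|^2-|U_s-v^D(s,X_s)|^2\big)ds .
\end{equation}
Applied to the generator, this is part 1.

For the noisy generator, compare the chain (\ref{eq:generator}) with the chain that has $u=0$. The chain rule and data processing give $\KL(P_\theta\|\gamma)\le\frac12\E\int|U_s|^2ds$. Hence
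\[
\KL(P_\theta\|P_D)=\KL(P_\theta\|\gamma)-\E_\theta D+V^D(0,0)\le\EE(\theta,D).
\]
For the noiseless generator, Gr\"onwall's inequality gives $|G_\theta(X_0)-G_D(X_0)|\le e^\Lambda\int_0^1|U_s-v^D(s,X_s)|ds$. This proves part 2.

Put $\LL(D)=\E_*D-\E V^D(0,X_0)$. Applying (\ref{eq:ito}) to the process with drift $v^{f_*}$ shows that $\LL(D)\le\LL(f_*)$.
Therefore
\[
F(\theta,\bar f)\le\Err(\theta)+\sup_\D\LL^{(n)}\le\Err(\theta)+\LL(f_*)+\sup_{D\in\D}(\E_n-\E_*)D .
\]
By part 1,
\[
\EE(\theta,f_*)=F(\theta,\bar f)+(\E_n-\E_\theta)(f_*-\bar f)-\LL(f_*)-(\E_n-\E_*)f_* .
\]
Combining the last two displays gives (\ref{eq:oracle}).
\end{proof}

\subsection{Two time scale training}

\subsubsection{Proof of the landscape theorem}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
Lemma \ref{lem:dual} gives $\Err(\theta)\le\gap_D+\EE(\theta,D)$ and shows that $F(\cdot,D)-\EE(\cdot,D)$ is constant. It remains to bound $\EE(\theta,D)$.

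Write $v=v^D$. Choose $\bar\theta_l\in\Theta_0$ with $\sup_x|u(\bar\theta_l,x)-v(lh,x)|\le\alpha$. For $s\in[lh,(l+1)h)$ put
\[
e_s=U_s-v(s,X_s),\qquad\zeta_s=v(s,X_s)-u(\bar\theta_l,X_{lh}).
\]

\emph{Step 1: $\zeta$ is small.}
Differentiating (\ref{eq:HJ}) and applying It\^o's formula gives $dv(s,X_s)=\nabla v\,e_s\,ds+\sigma\nabla v\,d\BM_s$.
Since $|e_s|\le2J$,
\[
\E|v(s,X_s)-v(lh,X_{lh})|^2\le2(2J^2h)^2+2J^2h\le10J^4h .
\]
Thus
\begin{equation}
\label{eq:zeta}
\E\int_0^1|\zeta_s|^2ds\le2\alpha^2+20J^4h .
\end{equation}

\emph{Step 2: the direction.}
Let $\kappa=18\Lambda K^2$ and $\omega(s)=e^{\kappa(s-1)}\le1$. Since $\kappa h\le1/2$, we have $\omega(s)/2\le\omega(lh)\le\omega(s)$ on $[lh,(l+1)h)$. Define
\[
\delta\theta_l=\omega(lh)(\theta_l-\bar\theta_l).
\]
By convexity $\theta-\delta\theta\in\Theta$, so the derivative $\delta\EE$ of $\EE(\cdot,D)$ along $\delta\theta$ is at most $\gap_G$.

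Let $p,q$ and $\bar p,\bar q$ be the numerator and denominator in (\ref{eq:block}) at $(\theta_l,X_{lh})$ and $(\bar\theta_l,X_{lh})$.
Both are affine in the parameter, so the derivative of $u$ along $\theta_l-\bar\theta_l$, with the input held fixed, is
\[
\frac{p-\bar p}q-\frac{p(q-\bar q)}{q^2}=\frac{\bar q}q\Big(\frac pq-\frac{\bar p}{\bar q}\Big).
\]
The direct effect of $\delta\theta$ on $U_s$ is therefore
\begin{equation}
\label{eq:direct}
g_s=\omega(lh)\frac{\bar q}q(e_s+\zeta_s),\qquad\frac1K\le\frac{\bar q}q\le K .
\end{equation}

\emph{Step 3: the effect on later layers.}
Let $Y_s$ be the derivative of $X_s$ along $\delta\theta$, with $X_0$ and $\BM$ held fixed.
Then $Y_0=0$ and $\dot Y_s=g_s+\nabla_xu(\theta_l,X_{lh})Y_{lh}$.
So $y(s)=\sup_{r\le s}|Y_r|$ satisfies $y(s)\le\int_0^s(|g_r|+\Lambda y(r))dr$, and hence $y(s)\le\int_0^se^{\Lambda(s-r)}|g_r|dr$. By (\ref{eq:direct}),
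\[
\omega(s)^{-1/2}y(s)\le K\int_0^se^{-(\kappa/2-\Lambda)(s-r)}\omega(r)^{1/2}|e_r+\zeta_r|\,dr .
\]
Write $\|e\|_\omega^2=\E\int_0^1\omega|e_s|^2ds$. Since $\kappa/2-\Lambda\ge8\Lambda K^2$, Young's convolution inequality gives
\begin{equation}
\label{eq:volterra}
\Big(\E\int_0^1\omega^{-1}y^2ds\Big)^{1/2}\le\frac{\|e\|_\omega+\|\zeta\|_\omega}{8\Lambda K}.
\end{equation}

\emph{Step 4: the direct effect dominates.}
All integrands and their derivatives are bounded, so we may differentiate under the expectation:
\[
\delta\EE=\E\int_0^1e_s\cdot\big(g_s+\nabla_xu\,Y_{lh}-\nabla v\,Y_s\big)ds
\ge\E\int_0^1\big(e_s\cdot g_s-2\Lambda|e_s|y(s)\big)ds .
\]
By (\ref{eq:direct}), (\ref{eq:volterra}) and the Cauchy--Schwarz inequality,
\begin{align*}
\gap_G&\ge\frac{\|e\|_\omega^2}{2K}-K\|e\|_\omega\|\zeta\|_\omega-\frac{\|e\|_\omega(\|e\|_\omega+\|\zeta\|_\omega)}{4K}\\
&\ge\frac{\|e\|_\omega^2}{4K}-\frac{5K}4\|e\|_\omega\|\zeta\|_\omega
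\ge\frac{\|e\|_\omega^2}{8K}-\frac{25K^3}8\|\zeta\|_\omega^2 .
\end{align*}
As $e^{-\kappa}\le\omega\le1$, we obtain
\[
\EE(\theta,D)\le\tfrac12e^\kappa\|e\|_\omega^2\le e^\kappa\Big(4K\gap_G+13K^4\,\E\int_0^1|\zeta_s|^2ds\Big).
\]
Inserting (\ref{eq:zeta}) finishes the proof.
\end{proof}

\subsubsection{Proof of global convergence}

\begin{proof}[Proof of Theorem \ref{thm:sgda}]
\emph{Step 1: smoothness.}
Fix $z$, and let $Y$ and $Y'$ be the first and second derivatives of the chain (\ref{eq:generator}) along a direction with $\|\delta\theta\|=1$. Then
\begin{align*}
|Y_{(l+1)h}|&\le(1+h\Lambda)|Y_{lh}|+hJ|\delta\theta_l|,\\
|Y'_{(l+1)h}|&\le(1+h\Lambda)|Y'_{lh}|+hJ\big(|\delta\theta_l|^2+|Y_{lh}|^2\big).
\end{align*}
So $|Y|\le Je^\Lambda$ and $|Y'|\le2J^3e^{3\Lambda}$.
By the chain rule, the first and second derivatives of $\hat F$ in $\theta$ are bounded by $J_1$.
The same bound holds for $|\nabla_a\hat F|$ and for the diameters of $\Theta$ and $\A$.

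Write $F(\theta,a)=F(\theta,D_a)$ and $\Psi(\theta)=\max_aF(\theta,a)$, which is $J_1$-Lipschitz.
Let $\eta=T^{-3/4}$, $\eta'=T^{-1/4}$ and $\gap_D^t=\Psi(\theta^t)-F(\theta^t,a^t)$.

\emph{Step 2: the discriminator keeps up.}
Divide the steps into epochs of length $\sqrt T$. In one epoch, let $a^*$ be a best response to the first generator of the epoch.
The generator moves by at most $\sqrt T\eta J_1$ during the epoch, so $\Psi(\theta^t)\le F(\theta^t,a^*)+2J_1^2T^{-1/4}$.
Since $F$ is affine in $a$ and projections are nonexpansive,
\[
\E|a^{t+1}-a^*|^2\le\E|a^t-a^*|^2-2\eta'\,\E[F(\theta^t,a^*)-F(\theta^t,a^t)]+\eta'^2J_1^2 .
\]
Summing over each epoch and averaging gives
\begin{equation}
\label{eq:gapD}
\frac1T\sum_{t<T}\E\,\gap_D^t\le2J_1^2T^{-1/4}+\frac{J_1^2}{2\eta'\sqrt T}+\frac{\eta'J_1^2}2=3J_1^2T^{-1/4}.
\end{equation}

\emph{Step 3: the generator becomes nearly stationary.}
Let $\tilde\Psi(\theta)=\min_{\theta'\in\Theta}\{\Psi(\theta')+J_1\|\theta'-\theta\|^2\}$. The function being minimized is strongly convex.
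Let $\hat\theta^t$ be its minimizer for $\theta=\theta^t$, and let $r_t=\|\hat\theta^t-\theta^t\|$. Since $\Psi(\hat\theta^t)+J_1r_t^2\le\Psi(\theta^t)$,
\[
\lb\nabla_\theta F(\theta^t,a^t),\hat\theta^t-\theta^t\rb\le F(\hat\theta^t,a^t)-F(\theta^t,a^t)+\frac{J_1}2r_t^2\le\gap_D^t-\frac{J_1}2r_t^2 .
\]
Using $\hat\theta^t$ as a competitor in $\tilde\Psi(\theta^{t+1})$, we get
\[
\E\tilde\Psi(\theta^{t+1})\le\E\tilde\Psi(\theta^t)+2J_1\eta\,\E\,\gap_D^t-J_1^2\eta\,\E r_t^2+J_1^3\eta^2 .
\]
The oscillation of $\tilde\Psi$ on $\Theta$ is at most that of $\Psi$, which is at most $J_1^2$. Summing and using (\ref{eq:gapD}),
\begin{equation}
\label{eq:r}
\frac1T\sum_{t<T}\E r_t^2\le\frac1{\eta T}+6J_1T^{-1/4}+J_1\eta\le8J_1T^{-1/4}.
\end{equation}

\emph{Step 4: stationarity implies optimality.}
The function $F(\theta',a)+J_1\|\theta'-\theta^t\|^2$ is convex in $\theta'$ and affine in $a$ on compact convex sets. It therefore has a saddle point, necessarily of the form $(\hat\theta^t,\hat a)$.
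At this pair $\gap_D=0$, and the optimality condition in $\theta'$ gives $\gap_G\le2J_1^2r_t$. By Theorem \ref{thm:landscape},
\[
\Err(\theta^t)\le\Err(\hat\theta^t)+J_1r_t\le C_0\big(3J_1^2r_t+\alpha^2+J^4/L\big).
\]
By (\ref{eq:r}), the average of $\E r_t$ is at most $3J_1^{1/2}T^{-1/8}$.
\end{proof}

\subsection{Generalization error}

\subsubsection{Approximation of the optimal feedback}

We need one draw of features to work for all discriminators at once. Results of this type in $L^2$ appear in \cite{bach}. The following version uses the supremum norm and preserves the sign of the coefficients.

\begin{lemma}
\label{lem:sampling}
Let $\phi:(\R/2\pi\mathbb Z)^m\to[0,1]$ be a random function that is $1$-Lipschitz for the $\ell^\infty$ distance, and let $\phi_1,\dots,\phi_M$ be independent copies.
There is a random variable $\delta\ge0$, depending only on these copies, with $\E\delta\le C\sqrt{m\log(2M)/M}$ for an absolute constant $C$, such that the following holds.
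For every random vector $c\in\R^{d'}$, defined jointly with $\phi$, with $\E|c|^2\le R^2$, there are $c_1,\dots,c_M\in\R^{d'}$ with
\[
\frac1M\sum_j|c_j|^2\le R^2,\qquad\sup_y\Big|\E[c\,\phi(y)]-\frac1M\sum_jc_j\phi_j(y)\Big|\le2R\sqrt\delta .
\]
If $d'=1$ and $c\ge0$, the $c_j$ can be taken nonnegative.
\end{lemma}

\begin{proof}
Let $\hat\E$ be the average over the $M$ copies, and let
\[
\delta=\sup_\mu\big|(\E-\hat\E)\lb\mu,\phi\rb_+^2\big|,
\]
where $\mu$ ranges over signed measures of total variation norm at most $1$.
Symmetrization and the contraction principle \cite[Theorem 4.12]{ledoux} give $\E\delta\le8\,\E\sup_y|M^{-1}\sum_j\varepsilon_j\phi_j(y)|$, with independent random signs $\varepsilon_j$.
Pass to a grid of $M^m$ points and use the maximal inequality for sub-Gaussian variables. The last expectation is then at most $\pi/M+\sqrt{2\log(2M^m)/M}$.

Suppose $c\ge0$. The set $\{M^{-1}\sum c_j\phi_j:c_j\ge0,\ M^{-1}\sum c_j^2\le R^2\}$ is compact and convex, with support function $R(\hat\E\lb\mu,\phi\rb_+^2)^{1/2}$.
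By the Hahn--Banach theorem, its distance from $\E[c\phi]$ is
\[
\sup_\mu\Big\{\E[c\lb\mu,\phi\rb]-R(\hat\E\lb\mu,\phi\rb_+^2)^{1/2}\Big\}
\le R\sup_\mu\Big\{(\E\lb\mu,\phi\rb_+^2)^{1/2}-(\hat\E\lb\mu,\phi\rb_+^2)^{1/2}\Big\}\le R\sqrt\delta .
\]

For general $c$, the same argument applies with $\R^{d'}$-valued measures $\mu$ and with $|\lb\mu,\phi\rb|^2$ in place of $\lb\mu,\phi\rb_+^2$.
The identities $st=(\frac{s+t}2)^2-(\frac{s-t}2)^2$ and $t^2=t_+^2+(-t)_+^2$ show that $|(\E-\hat\E)\phi(y)\phi(y')|\le4\delta$ for all $y,y'$.
Integrating against $d\mu(y)\cdot d\mu(y')$ gives $|(\E-\hat\E)|\lb\mu,\phi\rb|^2|\le4\delta$, so the distance is at most $2R\sqrt\delta$.
\end{proof}

\begin{lemma}
\label{lem:approx}
For the model of Section \ref{sec:free}, one can take $K$, $\Lambda$ and $J$ deterministic and at most $e^{O(B)}$. Moreover $\E\alpha^2\le e^{O(B)}m^{-1/4}$.
\end{lemma}

\begin{proof}
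The maps $\psi$ and $\Phi$ and their first two derivatives have norm at most $1$. So $K=1+R$ works, and $u$ and its first two derivatives are bounded by a fixed polynomial in $R$.
For $D\in\D$ we have $|\nabla D|\le B$ and $\|\nabla^2D\|_F\le B$.
Under the law of $x+\sqrt{1-s}Z$ tilted by $e^D$,
\[
v^D=\E\nabla D,\qquad\nabla v^D=\E\nabla^2D+\mathrm{Cov}(\nabla D).
\]
Hence $|v^D|\le B$ and $\|\nabla v^D\|_F\le B+B^2$. This proves the first claim.

Condition on the features of the discriminator. Write $D\in\D$ as $D(x)=\frac1m\sum_jr_j\cos(w_j\cdot x+\beta_j)$, where $r_j\ge0$ and $\frac1m\sum r_j^2\le B^2$.
Let $\tilde D=D+\frac2m\sum r_j$, which has the same feedback $v^D$.
For a uniform index $j$ and a uniform phase $\xi$,
\[
\tilde D(x+y)=\E_{j,\xi}\Big[c_{j,\xi}(y)\,\frac{1+\cos(w_j\cdot x+\xi)}2\Big],\qquad
c_{j,\xi}(y)=4r_j\big(1+\cos(\xi-\beta_j-w_j\cdot y)\big).
\]
Note that $0\le c_{j,\xi}\le8r_j$ and $|\nabla c_{j,\xi}|\le4r_j$.
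Expanding the exponential, with $\phi$ as in (\ref{eq:feature}), gives
\[
e^{\tilde D(x+y)}=1+\E[c(y)\phi(x)],\qquad c(y)=\frac{\nu^22^\nu}{\nu!}\prod_{i=1}^\nu c_{j_i,\xi_i}(y)\ge0 .
\]
Since $\nu^3\le3^\nu$, both $c(y)$ and $|\nabla c(y)|$ are at most $48^\nu\prod_ir_{j_i}/\nu!$. The second moment of this bound is at most
\[
\sum_{\nu\ge1}\frac{2^{-\nu}(48B)^{2\nu}}{(\nu!)^2}\le\Big(\sum_{\nu\ge1}\frac{(34B)^\nu}{\nu!}\Big)^2\le R^2 .
\]
The gradients of $e^{\tilde D(x+y)}$ in $x$ and in $y$ coincide. Averaging over $y=\sqrt{1-s}Z$ shows that $g=Q_{1-s}e^{\tilde D}$ satisfies
\[
g(x)=1+\E[\bar c\,\phi(x)],\qquad\nabla g(x)=\E[\bar A\,\phi(x)],
\]
where $\bar c=Q_{1-s}c(0)\ge0$ and $\bar A=Q_{1-s}\nabla c(0)$ have second moments at most $R^2$.

The feature $\phi$ is a $1$-Lipschitz function of $(w_j\cdot x)_{j\le m}\in(\R/2\pi\mathbb Z)^m$.
So Lemma \ref{lem:sampling} provides parameters in (\ref{eq:attention}) whose numerator $p$ and denominator $q$ are uniformly within $2R\sqrt\delta$ of $\nabla g$ and $g$. As $v^D=\nabla g/g$ and $q\ge1$,
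\[
\Big|\frac pq-v^D\Big|=\frac{|p-\nabla g+v^D(g-q)|}q\le2(1+B)R\sqrt\delta .
\]
The same $\delta$ serves for all $D$ and $s$. With $M=m^2$, we have $\E\delta=O(m^{-1/4})$.
\end{proof}

\subsubsection{Proof of the dimension-free guarantee}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both $\EE(\theta,\hat D)$ and $\EE(\theta,f_*)$ are at most $(R+B)^2/2$. By enlarging $C_B$ we may therefore assume $L\ge36\Lambda K^2$.
Theorem \ref{thm:sgda} and Lemma \ref{lem:approx} then give $\E\,\Err(\theta)\le\ep/2$ for a suitable $C_B\le\exp(e^{O(B)})$.
Part 1 follows, because
\[
\KL(P_\theta\|P_{\hat D})\le\EE(\theta,\hat D)=F(\theta,\hat D)-\LL^{(n)}(\hat D)\le\Err(\theta).
\]

For part 2 we construct $\bar f\in\D$ for use in (\ref{eq:oracle}).
Let $a$ represent $f_*$ with $\|a\|_{L^2(\rho_0)}\le B$, and let $\tilde a=a\,\mathbf 1\{|a|\le Bm^{1/4}\}$. This truncation changes the function by at most $Bm^{-1/4}$ uniformly.
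Put $a'_j=\tilde a(w_j,b_j)/\sqrt m$. By the Monte Carlo variance bound,
\[
\E\|D_{a'}-f_*\|_{L^2(\gamma)}\le Bm^{-1/4}+Bm^{-1/2}.
\]
The variable $|a'|^2$ has mean at most $B^2$ and variance at most $B^4m^{-1/2}$, so $\E(|a'|-B)_+\le Bm^{-1/4}/2$.
Thus $\bar f=D_{\Pi_\A a'}$ is independent of the data and satisfies $\E\|\bar f-f_*\|_{L^2(\gamma)}\le3Bm^{-1/4}$.

The second term of (\ref{eq:oracle}) has expectation $B\,\E|(\E_n-\E_*)\psi|\le B/\sqrt n$.
For the third, note that $dP_*/d\gamma\le e^{2B}$.
The likelihood ratio of the chain (\ref{eq:generator}) against the chain with $u=0$ is a product of $L$ factors, each with conditional second moment $e^{h|u|^2}\le e^{hR^2}$.
So $\|dP_\theta/d\gamma\|_{L^2(\gamma)}\le e^{R^2/2}$ for every $\theta$, and the third term is at most $(e^{2B}+e^{R^2/2})\|\bar f-f_*\|_{L^2(\gamma)}$.
Its expectation is at most $\ep/2$ after enlarging $C_B$. The KL bound now follows from Lemma \ref{lem:dual}.

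Finally, $\gamma$ satisfies the logarithmic Sobolev inequality with constant $1$. Tilting by $e^f$ multiplies the constant by at most $e^{2\|f\|_\infty}$ \cite{holley}, and the Otto--Villani theorem \cite{otto} then gives
\begin{equation}
\label{eq:T2}
W_2^2(P,P_f)\le2e^{2\|f\|_\infty}\KL(P\|P_f)\quad\text{for all }P.
\end{equation}
Since $\|f_*\|_\infty\le B$, the $W_2$ bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use Assouad's method. Let $d=\lceil2B\sqrt n\rceil$ and $\eta=B/d$, so that $1/(3\sqrt n)\le\eta\le1/(2\sqrt n)$.
Let $\rho_0$ be uniform on the $d$ features $\sin x_j$.
For $\varepsilon\in\{\pm1\}^d$, the function $\eta\sum_j\varepsilon_j\sin x_j$ has norm at most $B$. The corresponding target is $\bigotimes_j\mu_{\varepsilon_j}$, where $\mu_\pm$ is the one-dimensional Gaussian tilted by $e^{\pm\eta\sin x}$.

The mean of $\sin x$ under $\mu_\pm$ is $\pm\lambda$ with $c'\eta\le\lambda\le\eta$, because its derivative in the tilt is a variance lying in $[c',1]$ for an absolute $c'>0$.
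Hence $\TV(\mu_+,\mu_-)\ge c'\eta$ and $\KL(\mu_+\|\mu_-)=2\eta\lambda\le2\eta^2$.
By Pinsker's inequality, flipping one sign changes the law of the $n$ samples by at most $1/2$ in total variation.
So for uniform $\varepsilon$, each marginal $\hat P_j$ satisfies $\TV(\hat P_j,\mu_{\varepsilon_j})\ge c'\eta/2$ with probability at least $1/4$.
Since the target is a product measure,
\[
\E\,\KL(\hat P\|P_*)\ge\sum_j\E\,\KL(\hat P_j\|\mu_{\varepsilon_j})\ge\frac{c'^2d\eta^2}8\ge\frac{c'^2B}{24\sqrt n}.\qedhere
\]
\end{proof}

\subsubsection{Proof for noiseless generators}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
All constants in this proof depend only on $d$ and $B$. Let $D\in\D\cup\{f_*\}$ and $\tau=1-s$.
By Sobolev embedding, $D$ is bounded in $C^{2d+3}$.
The map $y\mapsto y-\tau\nabla D(y)$ is a gradient with Jacobian at least $I/B$, so it is a diffeomorphism of $\R^d$. Denote its inverse by $y(s,x)$. Then
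\[
V^D(s,x)=D(y)-\frac\tau2|\nabla D(y)|^2
\]
is smooth and periodic. Differentiation gives $\nabla V^D=\nabla D(y)$ and $\partial_sV^D=-\frac12|\nabla D(y)|^2$, so $D$ is regular.
The trajectories of $v^D$ are the lines $s\mapsto y-(1-s)\nabla D(y)$. Thus $G_{f_*}=G_*$ and $P_{f_*}=P_*$.

By the inverse function theorem and the chain rule, $v^D(s,\cdot)$ is bounded in $C^{2d+2}$, uniformly in $s$ and $D$. Let $R$ bound its $H^{2d+2}$ norm.
Since $H^{2d+2}$ embeds in $C^2$, the constants $\Lambda$ and $J$ can be chosen independent of $N$, and $K=1$.

Truncating the Fourier series of $g\in H^r$ at degree $N$ causes a uniform error of at most $CN^{d/2-r}\|g\|_{H^r}$ when $r>d/2$.
Hence $\alpha\le C/M$, and the truncation $\bar f$ of $f_*$ satisfies $\|\bar f-f_*\|_{C^2}\le C/M$.
By (\ref{eq:torus}), $\bar f\in\D$ once $M$ exceeds a constant.
Since $|G_\theta-G_*|\le C$, we may assume that $M$ is this large and that $L\ge36\Lambda$.
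In (\ref{eq:oracle}), the second term has expectation at most $J^2/\sqrt n$ and the third is at most $C/M$.
Theorem \ref{thm:sgda} and part 2 of Lemma \ref{lem:dual} complete the proof.
\end{proof}

\subsubsection{Proof for local interactions}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We expand the solution of (\ref{eq:HJ}) in clusters, following the idea of Brydges and Kennedy \cite{brydges}.
Let $\beta=1/(8m_0)$, $I=\{\pm1,\dots,\pm m\}$ and $w_{-j}=-w_j$. Each $D\in\D$ is a combination of the functions $e^{\mathrm iw_j\cdot x}$, $j\in I$, with coefficients of modulus at most $\beta/2$.
For a nonzero multi-index $\Gamma\in\mathbb N^I$, let $|\Gamma|=\sum\Gamma_j$ and $w_\Gamma=\sum\Gamma_jw_j$.
Define $\pi_\Gamma=\beta/2$ if $|\Gamma|=1$, and otherwise
\[
\pi_\Gamma=\frac1{2(|\Gamma|-1)}\sum_{\Gamma'+\Gamma''=\Gamma}|w_{\Gamma'}\cdot w_{\Gamma''}|\,\pi_{\Gamma'}\pi_{\Gamma''},
\]
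where the sum is over ordered pairs of nonzero multi-indices.

Let $S_\nu=\max_j\sum_{|\Gamma|=\nu}\Gamma_j\pi_\Gamma$. For fixed $\Gamma'$, we have $\sum_{|\Gamma''|=\nu}|w_{\Gamma'}\cdot w_{\Gamma''}|\pi_{\Gamma''}\le2m_0|\Gamma'|S_\nu$.
Writing $\Gamma_j=\Gamma'_j+\Gamma''_j$ and using symmetry,
\[
S_\nu\le\frac{2m_0}{\nu-1}\sum_{r=1}^{\nu-1}rS_rS_{\nu-r}\le2m_0\sum_{r=1}^{\nu-1}S_rS_{\nu-r}.
\]
Comparison with the Catalan numbers gives $S_\nu\le S_1(8m_0S_1)^{\nu-1}=\beta2^{-\nu}$.

Define $c_\Gamma(\tau)$ recursively by
\[
\dot c_\Gamma=-\frac12|w_\Gamma|^2c_\Gamma-\frac12\sum_{\Gamma'+\Gamma''=\Gamma}(w_{\Gamma'}\cdot w_{\Gamma''})c_{\Gamma'}c_{\Gamma''},
\]
where $c_\Gamma(0)$ is the coefficient of $D$ if $|\Gamma|=1$, and zero otherwise.
By induction, $|c_\Gamma(\tau)|\le\pi_\Gamma\tau^{|\Gamma|-1}$.
So for $\tau\le1$ the series $V=\sum_\Gamma c_\Gamma(\tau)e^{\mathrm iw_\Gamma\cdot x}$ converges uniformly with all derivatives, and $\partial_\tau V=\frac12\Delta V+\frac12\nabla V\cdot\nabla V$.
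Then $e^V$ is the bounded solution of the heat equation with initial value $e^D$, and hence $V=V^D(1-\tau,\cdot)$.

Take the linear blocks
\[
u(\vartheta,x)=\nabla\,\mathrm{Re}\sum_{|\Gamma|\le\nu_0,\ \pi_\Gamma>0}\vartheta_\Gamma e^{\mathrm iw_\Gamma\cdot x},\qquad\vartheta_\Gamma\in\mathbb C,\quad|\vartheta_\Gamma|\le\pi_\Gamma .
\]
Then $\alpha\le\sum_{|\Gamma|>\nu_0}|\Gamma|\pi_\Gamma\le m2^{-\nu_0}$.
The Gram matrix of $(w_j)_{j\in I}$ has norm at most $2m_0$. So for every unit vector $y$,
\[
\sum_\Gamma\pi_\Gamma(w_\Gamma\cdot y)^2\le\sum_\Gamma\pi_\Gamma|\Gamma|\sum_j\Gamma_j(w_j\cdot y)^2\le2m_0\sum_\nu\nu S_\nu\le\frac12 .
\]
Thus $\Lambda=1/2$ and $K=1$ work, and $C_0$ is an absolute constant.

If $\pi_\Gamma>0$, then by induction the elements of $\Gamma$, counted with multiplicity, can be joined into a tree whose edges connect nonorthogonal vectors.
There are at most $4^\nu$ rooted plane trees with $\nu$ vertices, so at most $2m(8m_0)^\nu$ such $\Gamma$ have size $\nu$.
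Choose $\nu_0=O(\log(2m/\ep))$ so that $C_0\alpha^2\le\ep/3$. The width and $J$ are then at most $(2m/\ep)^{O(\log2m_0)}$.
Theorem \ref{thm:sgda} gives $\E\,\Err(\theta)\le\ep$ with $L$ and $T$ of the same form.
Finally, apply Lemma \ref{lem:dual} with $\bar f=f_*$. The second term of (\ref{eq:oracle}) has expectation at most $\beta m/\sqrt n$.
\end{proof}

\subsection{Early stopping and memorization}

\begin{proof}[Proof of Theorem \ref{thm:early}]
\emph{Uniqueness.}
For a drift $u\in C_b$, the function $W_s(x)=\E[D(X_1)|X_s=x]$ satisfies Duhamel's formula
\[
W_s=Q_{1-s}D+\int_s^1Q_{r-s}\big(u(r,\cdot)\cdot\nabla W_r\big)dr .
\]
Since $\|\nabla Q_\tau g\|_\infty\le\tau^{-1/2}\|g\|_\infty$, the singular Gr\"onwall inequality shows that $\nabla W$ is a locally Lipschitz function of $(u,\nabla D)$ in the supremum norm.
By Girsanov's theorem and Pinsker's inequality, the law of $X_1$ is Lipschitz in $u$ in total variation. Since $|\nabla_xk|\le1$, the field $\nabla D$ is Lipschitz in $u$ too.
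So (\ref{eq:flow}) is an ordinary differential equation in $C_b$ with a locally Lipschitz right side.

\emph{Existence.}
The log-likelihood $\LL^{(n)}$ is concave on $\HS$. Its gradient $k*(P_*^{(n)}-P_f)$ is $1$-Lipschitz, because $k(x,x)\le1$.
Let $f_t^{(n)}$ be its gradient ascent flow from $0$, and let $u_t=v^{f_t^{(n)}}$.
For the Doob transform with drift $v^f$,
\[
\E[D(X_1)|X_s=\cdot\,]=\frac{Q_{1-s}(De^f)}{Q_{1-s}e^f}=\frac d{d\eta}\Big|_{\eta=0}V^{f+\eta D}(s,\cdot).
\]
Taking the gradient in $x$ shows that $u_t$ solves (\ref{eq:flow}) with $D_t=\dot f_t^{(n)}$. This proves (\ref{eq:explicit}).

\emph{Generalization gap.}
Let $\ep_n=\|k*(P_*^{(n)}-P_*)\|_\HS$, so that $\E\ep_n^2\le1/n$. Let $f_t$ be the population flow.
Concavity gives $\|f_t^{(n)}-f_t\|_\HS\le t\ep_n$ and $\|f_t-f_*\|_\HS\le B$. Moreover,
\[
\KL(P_t^{(n)}\|P_t)+\KL(P_t\|P_t^{(n)})=\lb f_t^{(n)}-f_t,\,k*(P_t^{(n)}-P_t)\rb_\HS\le t^2\ep_n^2 .
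\]
The first bound follows from (\ref{eq:T2}), since $\|f_t\|_\infty\le2B$.

\emph{Generalization error.}
Let $r_t=\|f_t^{(n)}-f_*\|_\HS$. By concavity, $\frac12\frac d{dt}r_t^2\le\LL^{(n)}(f_t^{(n)})-\LL^{(n)}(f_*)$, and the right side is nondecreasing in $t$. Integrating,
\[
\KL(P_*\|P_t^{(n)})\le\LL^{(n)}(f_*)-\LL^{(n)}(f_t^{(n)})+\ep_nr_t\le\frac{B^2-r_t^2}{2t}+\ep_nr_t\le\frac{B^2}{2t}+\frac{t\ep_n^2}2 .
\]

\emph{Memorization.}
Let $\mu$ be a Gaussian mollification of $P_*^{(n)}$. Then $\KL(\mu\|\gamma)<\infty$, and by (\ref{eq:explicit}),
\[
\frac d{dt}\KL(\mu\|P_t^{(n)})=-\lb D_t,k*(\mu-P_t^{(n)})\rb_\HS\le-\frac12\|D_t\|_\HS^2+\frac12\|k*(P_*^{(n)}-\mu)\|_\HS^2 .
\]
The divergence is nonnegative, and $\|D_t\|_\HS$ is nonincreasing by concavity.
So $\lim_t\|D_t\|_\HS\le\|k*(P_*^{(n)}-\mu)\|_\HS$, which can be made arbitrarily small.
Under the assumption on $\rho_0$, it follows that the characteristic function of $P_t^{(n)}$ converges to that of $P_*^{(n)}$ in $L^2$ near the origin.
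As in L\'evy's continuity theorem, this implies tightness.
Every limit point has the same characteristic function as $P_*^{(n)}$ near the origin, and hence the same moments.
A compactly supported distribution is determined by its moments, so $P_t^{(n)}\to P_*^{(n)}$ weakly.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The three obstacles from the introduction are removed by different parts of the model.
\begin{itemize}
\item The residual structure removes spurious equilibria. A layer influences only later layers, and an exponential weight absorbs that influence.
\item The penalty turns a weak loss into a strong guarantee. Among the many distributions that fool the discriminator, it selects one of the form $P_D$. Theorem \ref{thm:early} shows that in function space, the gradient flow makes the same selection without a penalty.
\item The discriminator controls the size of the generator as well as the sample complexity, since the generator only has to represent the feedbacks $v^D$.
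\end{itemize}

Several questions remain open.
Our hidden features are frozen and smooth, so feature learning and ReLU networks are not covered.
The constant $C_B$ is far too large for practical use. One of its two exponentials comes from the range of the normalization in (\ref{eq:attention}) and may be avoidable.
We do not know whether a finite generator trained by (\ref{eq:sgda}) can do without the penalty.
Finally, Conjecture 1 of \cite{yangE} concerns the Wasserstein gradient flow without noise. Theorem \ref{thm:early} proves an analogue for the flow (\ref{eq:flow}) and does not settle the conjecture itself.

\end{document}
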